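\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,mathtools,amssymb}
\usepackage{array}
\usepackage{ragged2e}
\newcolumntype{L}[1]{>{\RaggedRight\arraybackslash}p{#1}}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumptions}{Assumptions}

\newcommand{\matr}[1]{{\boldsymbol{#1}}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}

\title{Small-signal stability of lossless inverter-based power grids is asymptotically local in two dimensions, but not in three}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The small-signal stability of an inverter-based grid can be decided exactly from a model of the whole network, or certified conservatively from local data.
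We determine when the gap between the two closes as each bus is given a wider view.
The setting is a lossless static network with line angles bounded away from $90^\circ$ and heterogeneous inverters that are strictly passive after a voltage-droop loop shift.
For any topology, we prove that the grid is stable if a study area around every bus, bordered by infinite buses, passes the stability test with an explicit reserve in the inverse droop gains.
Without the reserve, the same test is necessary.
For grids in $d$ dimensions with bounded bus density, line length and line strength, the reserve vanishes with growing radius, uniformly in the size of the grid, if $d\le2$.
For $d=2$ the convergence is logarithmic, and no certificate converges faster than logarithmically.
For $d\ge3$, every certificate of finite radius rejects grids whose margin exceeds a fixed constant.
We also identify the known cycle-free criterion as the limit of certificates that cannot distinguish a grid from its covers.
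Finally, on planar grids of bounded degree and line strength, allocating voltage support area by area approaches the centralized optimal cost per bus.
\end{abstract}

\section{Introduction}

Grid-forming inverters are taking over the stabilizing tasks of synchronous generators.
They are numerous and have many owners, and no single party holds a current model of all of them.
Grid codes therefore need stability certificates that can be checked from local data~\cite{huang2026review}.

Such certificates are conservative.
For lossless grids with voltage droop, Ba\v{c}i\'c et al.~\cite{bacic2026} recently supplied the benchmark against which this conservatism can be measured.
They showed that stability is equivalent to the positive definiteness of a matrix $\matr\Upsilon+\matr\Upsilon_{\rm cycle}$.
The first term is as sparse as the network.
The second is generally dense and involves every cycle, however long or remote.
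Their local certificates discard it.

This leaves a basic question open.
Is conservatism a defect of the certificates found so far, which would disappear if each bus could examine a large but fixed neighborhood?
Or does stability depend on information that no such neighborhood contains?
The question is delicate because phase perturbations meet no local restoring force.
An unstable mode may accumulate arbitrarily large phase differences across the grid, and cutting it off at the border of a neighborhood can destroy the instability.

Here we answer the question for the model of~\cite{bacic2026}, with line angles bounded away from $90^\circ$.
We prove that every instability is visible within a single study area, up to an explicit error.
The error is controlled by the stress on the lines and by the effective susceptance between each bus and the border of its area (theorem~\ref{thm:local}).
We then bound from below the conservatism of \emph{all} certificates of a given radius.
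For grids built on a given map of routes, with bounded bus density and line strength, the two bounds yield a dichotomy: local certificates become exact with growing radius if and only if the random walk on the map is uniformly recurrent (theorem~\ref{thm:dichotomy}).
Grids spread over a two-dimensional territory lie at the critical dimension, on the favorable side.

Two further results concern other forms of decentralization.
A certificate that is valid for all grids, and cannot distinguish a grid from its covering networks, cannot go beyond $\matr\Upsilon\succeq0$ (theorem~\ref{thm:cover}).
And if areas dimension their voltage support independently, the excess cost over the centralized optimum is bounded in terms of the tie-line strength and the total line stress (theorem~\ref{thm:design}).

Section~\ref{sec:literature} discusses earlier work and Section~\ref{sec:problem} sets up the model.
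Section~\ref{sec:fundamental} proves the localization theorem.
Section~\ref{sec:limits} derives the limits of local certification, and Section~\ref{sec:examples} treats area-wise design and an example.

\section{Literature Review}\label{sec:literature}

Decentralized certificates have been built from positive realness~\cite{pates2019}, gain and phase~\cite{huang2024}, loop-shifted passivity~\cite{haberle2026}, combinations of frequency-wise conditions~\cite{hallinan2026}, and semidefinite programming~\cite{gorbunov2026}; see~\cite{huang2026review} for a review.
Several of them cover line dynamics or losses, which we do not.
They are sufficient conditions, whose conservatism is usually assessed on test cases, as in~\cite{wanggeng2026}.

\begin{table*}[t]
\centering
\caption{Stability criteria for lossless grids with voltage droop, ordered by the information they use.}
\label{tab:compare}
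\renewcommand{\arraystretch}{1.3}
\footnotesize
\begin{tabular}{@{}L{4.0cm}L{4.0cm}L{2.0cm}L{6.4cm}@{}}
\hline\hline
\textbf{Reference} & \textbf{Information} & \textbf{Angle--voltage coupling} & \textbf{Relation to the exact boundary}\\
\hline
Niehues et al.~\cite{niehues} & a bus and its lines & retained & sufficient\\
Wang et al.~\cite{wang2026}; Ba\v{c}i\'c et al.~\cite{bacic2026} & a line and shares of its two buses & retained & sufficient\\
Rathnayake and Geng~\cite{rathnayake2026} & a cluster and its boundary & neglected & sufficient\\
\textbf{This work} & a neighborhood of radius $r$ & retained & necessary and sufficient up to a reserve, which vanishes as $r\to\infty$ on uniformly recurrent route maps\\
Ba\v{c}i\'c et al.~\cite{bacic2026} & the whole grid & retained & necessary and sufficient\\
\hline\hline
\end{tabular}
\end{table*}

Table~\ref{tab:compare} lists the closest results.
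The bus certificate of~\cite{niehues} and the line certificates of~\cite{wang2026,bacic2026} account for the operating point but not for cycles.
A matrix inequality closely related to $\matr\Upsilon\succeq0$ appeared earlier as a convexity condition for the energy function~\cite{dvijotham2015}.
Rathnayake and Geng~\cite{rathnayake2026} treat the size of the certifying clusters as a design choice.
Their small-angle approximation removes the coupling from which the cycle term arises.
We know of no earlier local test for the coupled meshed problem whose conservatism is proved to vanish uniformly in the size of the grid, and of no lower bound for all tests of a given radius.

Our proofs borrow from other fields.
Localizing a quadratic form with a partition of unity is the IMS method for Schr\"odinger operators~\cite{cycon1987}.
Its error grows with the amplitude of the localized function, which is uncontrolled for the phases.
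We therefore first wind the phase onto a helix.
This device goes back to Nash's isometric embeddings~\cite{nash1954}, and its physical counterpart is the Eckhaus sideband instability~\cite{eckhaus1965}.
To let the radius of the helix vary over the grid, we superpose frequencies as in the continuous wavelet transform~\cite{grossmann1984}.
The new step is to combine these devices so that all first-order errors cancel and the remainder is an effective susceptance.

The link between recurrence and electrical networks is classical~\cite{doyle1984,lyons2016}.
Our lower bound adapts the standard example in which two transient graphs joined by an edge have different free and wired resistances~\cite{lyons2016}.
Arguments from indistinguishable neighborhoods and from covering graphs come from distributed computing~\cite{linial1992,angluin1980}.

\section{Problem Statement}\label{sec:problem}

\subsection{Network and device model}

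A \emph{grid} consists of a finite connected network of $n$ buses, an operating point $(v_i^\circ,\theta_i^\circ)$, and one device per bus.
Up to constant loads, the power injections are
\begin{align*}
 p_i&=\sum_j B_{ij}v_iv_j\sin(\theta_i-\theta_j),\\
 q_i&=-\sum_j B_{ij}v_iv_j\cos(\theta_i-\theta_j).
\end{align*}
For $i\ne j$, the susceptance $B_{ij}=B_{ji}$ is positive on lines and zero otherwise, and $B_{ii}=B_{ii}^{\rm shunt}-\sum_{j\ne i}B_{ij}<0$.
If buses without devices have been eliminated, all hypotheses refer to the reduced network.

Let $\vartheta_i$ and $z_i$ be the deviations of $\theta_i$ and $\ln v_i$ from the operating point.
The linearized device at bus $i$ has an effective droop gain $k_i^q>0$ and obeys
\begin{equation*}
 s\begin{pmatrix}\vartheta_i\\ z_i\end{pmatrix}
 =\matr{\tilde D}_i(s)\begin{pmatrix}p_i^\circ-p_i\\ q_i^\circ-q_i-z_i/k_i^q\end{pmatrix}.
\end{equation*}
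We call $\rho_i\coloneqq1/k_i^q$ the voltage \emph{stiffness} of the bus.
The following assumptions hold throughout.

\begin{assumptions}\label{ass}
\leavevmode
\begin{enumerate}
\item Each $\matr{\tilde D}_i$ is real-rational, proper and stable. On $\Re(s)\ge0$ its inverse exists, has no poles, and has a uniformly positive definite Hermitian part.
\item For some $\delta\in(0,\pi/2)$, every line satisfies $\cos(\theta_i^\circ-\theta_j^\circ)\ge\cos\delta$.
\end{enumerate}
\end{assumptions}

The first is the device assumption of~\cite{bacic2026}.
Standard droop control satisfies it for every $k_i^q>0$.

\subsection{The exact criterion and the stability margin}

Orient each line $e=(i,j)$ arbitrarily.
Let $\matr E$ be the signed incidence matrix, so that $(\matr E^\top\vec\vartheta)_e=\vartheta_i-\vartheta_j$.
Put
\begin{align*}
 \QQ_e&=B_{ij}v_i^\circ v_j^\circ\cos(\theta_i^\circ-\theta_j^\circ), & t_e&=\tan(\theta_i^\circ-\theta_j^\circ),\\
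 W_e&=\QQ_e(1+t_e^2), & R_i&=\rho_i-2B_{ii}(v_i^\circ)^2 .
\end{align*}
Then $0<\QQ_e\le W_e\le\QQ_e/\cos^2\delta$.
For a vector $\vec y$ on the lines and a vector $\vec z$ on the buses, define
\begin{align}
 V_e(y,z_i,z_j)&=\QQ_e\big(y+t_e(z_i+z_j)\big)^2-W_e(z_i+z_j)^2,\nonumber\\
 V(\vec y,\vec z)&=\sum_iR_iz_i^2+\sum_{e=(i,j)}V_e(y_e,z_i,z_j).\label{eq:V}
\end{align}
The expression $V(\matr E^\top\vec\vartheta,\vec z)$ is the quadratic form of the matrix $\matr\Xi$ of~\cite{bacic2026}, with a square completed on each line.
We call a grid \emph{stable} if its linearization is asymptotically stable modulo the uniform phase shift.

\begin{theorem}[Ba\v{c}i\'c et al.~\cite{bacic2026}]\label{thm:source}
Under assumptions~\ref{ass}, a grid is stable if and only if $V(\matr E^\top\vec\vartheta,\vec z)>0$ for all $(\vec\vartheta,\vec z)$ that are not multiples of $(\vec1,\vec0)$.
\end{theorem}

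For $\vec z=\vec0$ the condition holds automatically.
Stability is thus equivalent to positivity of the \emph{margin}
\begin{equation*}
 \mu\coloneqq\min\big\{V(\matr E^\top\vec\vartheta,\vec z):\vec\vartheta\in\mathbb R^n,\ \|\vec z\|=1\big\}.
\end{equation*}
Adding the same amount to all stiffnesses changes $\mu$ by that amount.

We will minimize $V(\cdot,\vec z)$ over several subspaces of line vectors.
By~\eqref{eq:V} this is a weighted least-squares problem, so the minimum is a quadratic form in $\vec z$.
The minimizer is the projection of the vector with entries $-t_e(z_i+z_j)$, orthogonal with respect to the weights $\QQ_e$.
Hence it satisfies
\begin{equation}\label{eq:proj}
 \sum_e\QQ_ey_e^2\le\sum_e\QQ_et_e^2(z_i+z_j)^2\le2\sum_i\sigma_iz_i^2,
\end{equation}
where $\sigma_i\coloneqq\sum_{e\ni i}\QQ_et_e^2$ is the \emph{stress} at bus $i$.

Minimizing over all $\vec y$ gives the cycle-free form
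\begin{equation*}
 \vec z^\top\matr\Upsilon\vec z=\sum_iR_iz_i^2-\sum_eW_e(z_i+z_j)^2 .
\end{equation*}
Requiring $\vec y$ to sum to zero around every cycle, that is $\vec y=\matr E^\top\vec\vartheta$, adds the term $\matr\Upsilon_{\rm cycle}\succeq0$ of~\cite{bacic2026}.
Thus $\mu=\lambda_{\min}(\matr\Upsilon+\matr\Upsilon_{\rm cycle})$.

\section{Fundamental Locality Results}\label{sec:fundamental}

\subsection{Study areas}

Assign to every bus $x$ a \emph{study area} $A_x$, which may be any set of buses containing $x$.
Let $\mathcal E_x$ be the set of lines with at least one end in $A_x$.
A perturbation $(\vec\vartheta,\vec z)$ is \emph{confined} if both vectors vanish outside one and the same area.
Physically, the buses outside that area are held as infinite buses.
Testing all perturbations confined to $A_x$ requires only the data of $A_x$ and $\mathcal E_x$.

The effective susceptance between $x$ and the infinite buses is
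\begin{equation}\label{eq:kappa}
 \kappa_x\coloneqq\min_{\vec\phi}\sum_{e=(i,j)}W_e(\phi_i-\phi_j)^2,
\end{equation}
where $\phi_x=1$ and $\vec\phi$ vanishes outside $A_x$.
It is the inverse Th\'evenin reactance at $x$, computed with the line weights $W_e$.

\subsection{Winding a perturbation}

We will turn one global perturbation into a family of confined ones.
It is convenient to regard such a family as a single perturbation with values in a real Hilbert space $\mathcal H$.
The forms $V_e$ and $V$ extend to such values by replacing squares with squared norms.
The following lemma compares the two perturbations on one line.

\begin{lemma}\label{lem:wind}
Let $e=(i,j)$ be a line, let $y,z_i,z_j\in\mathbb R$, and let $\Theta,\zeta:[0,1]\to\mathcal H$ be continuously differentiable.
Assume that $\|\zeta\|=1$ and that $N\coloneqq\dot\Theta-y\zeta$ is orthogonal to $\zeta$ and to $\dot\zeta$ at every $\tau\in[0,1]$.
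Then
\begin{align*}
 &V_e\big(\Theta(1)-\Theta(0),z_i\zeta(1),z_j\zeta(0)\big)-V_e(y,z_i,z_j)\\
 &\le W_e\int_0^1\!\Big[\|N\|^2+2\big(\tau^2z_i^2+(1-\tau)^2z_j^2\big)\|\dot\zeta\|^2\Big]\dd\tau .
\end{align*}
\end{lemma}

\begin{proof}
Since $\|\zeta\|=1$, the vectors $\zeta$, $\dot\zeta$ and $N$ are pairwise orthogonal.
Write $Z_i=z_i\zeta(1)$, $Z_j=z_j\zeta(0)$ and $a_\pm(\tau)=\tau z_i\pm(1-\tau)z_j$.
We apply the bound $\|f(1)-f(0)\|^2\le\int_0^1\|\dot f\|^2\dd\tau$ to two curves.

The curve $\Theta+t_ea_-\zeta$ has the derivative $(y+t_e(z_i+z_j))\zeta+N+t_ea_-\dot\zeta$.
Hence
\begin{align*}
 &\|\Theta(1)-\Theta(0)+t_e(Z_i+Z_j)\|^2\\
 &\quad\le\big(y+t_e(z_i+z_j)\big)^2+\int_0^1\!\big[\|N\|^2+t_e^2a_-^2\|\dot\zeta\|^2\big]\dd\tau .
\end{align*}
The curve $a_+\zeta$ has the derivative $(z_i-z_j)\zeta+a_+\dot\zeta$.
With the parallelogram law, this gives
\begin{align*}
 -\|Z_i+Z_j\|^2&=\|Z_i-Z_j\|^2-2z_i^2-2z_j^2\\
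 &\le-(z_i+z_j)^2+\int_0^1a_+^2\|\dot\zeta\|^2\dd\tau .
\end{align*}
Multiply the first inequality by $\QQ_e$ and the second by $W_e$, and add them.
The claim follows from $\QQ_e\le W_e$, $\QQ_et_e^2\le W_e$ and $a_+^2+a_-^2=2\tau^2z_i^2+2(1-\tau)^2z_j^2$.
\end{proof}

The simplest choice is $\zeta=\mathrm e^{\ii\vartheta/K}$ and $\Theta=-\ii K\zeta$ in $\mathcal H=\mathbb C$.
It replaces an unbounded phase by one of modulus $K$, at a cost of order $K^{-2}$.
A single radius does not suffice for our purpose, because the amplitude of a mode can vary over many orders of magnitude across the grid.

\subsection{The localization theorem}

Let $\mathcal Y_{\rm short}$ be the space of line vectors that sum to zero around every cycle contained in one of the sets $\mathcal E_x$.
It contains all vectors $\matr E^\top\vec\vartheta$, and it ignores the cycles that are not generated within the areas.

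\begin{theorem}\label{thm:local}
Consider any grid satisfying assumptions~\ref{ass}, with any choice of study areas.
Fix $\eta>0$ and define the reserves
\begin{equation}\label{eq:reserve}
 \varepsilon_i\coloneqq(2+\eta)\,\kappa_i+\frac{20\,\sigma_i}{\eta\cos^2\delta}.
\end{equation}
If real numbers $g_i$ satisfy
\begin{equation}\label{eq:hyp}
 V(\matr E^\top\vec\vartheta,\vec z)\ge\sum_ig_iz_i^2\quad\text{for all confined }(\vec\vartheta,\vec z),
\end{equation}
then
\begin{equation}\label{eq:concl}
 V(\vec y,\vec z)\ge\sum_i(g_i-\varepsilon_i)z_i^2
\end{equation}
for all $\vec y\in\mathcal Y_{\rm short}$ and all $\vec z\in\mathbb R^n$.

In particular, the grid is stable if $V(\matr E^\top\vec\vartheta,\vec z)>\sum_i\varepsilon_iz_i^2$ for all confined perturbations with $\vec z\ne\vec0$.
With all $\varepsilon_i$ replaced by zero, this condition is necessary for stability.
\end{theorem}

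\begin{proof}
By continuity, it suffices to prove~\eqref{eq:concl} when all $z_i\ne0$.
We may also take $\vec y$ to minimize $V(\cdot,\vec z)$ over $\mathcal Y_{\rm short}$, so that~\eqref{eq:proj} holds.
For every bus $x$ there is a vector $\vec\vartheta^x\in\mathbb R^n$ with $\vartheta_i^x-\vartheta_j^x=y_e$ on all lines $e=(i,j)$ of $\mathcal E_x$.

First, we choose the winding radius.
Let $\vec\phi^x\ge0$ be a minimizer in~\eqref{eq:kappa} and set $K=2\sqrt\eta$.
To each bus $i$ attach the vector $\vec w_i\in\mathbb R^n$ with components
\begin{equation*}
 w_i^x=K|z_x|\phi_i^x\ge0 .
\end{equation*}
From $\phi_i^i=1$ and~\eqref{eq:kappa} we obtain $\|\vec w_i\|\ge K|z_i|>0$ and
\begin{equation}\label{eq:w}
 \sum_eW_e\|\vec w_i-\vec w_j\|^2=K^2\sum_x\kappa_xz_x^2 .
\end{equation}

Second, we construct the confined perturbations.
Let $\mathcal H$ be the space of square-integrable complex functions of a bus $x$ and a frequency $\xi>0$, with the real inner product
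\begin{equation*}
 \langle f,f'\rangle=\Re\sum_x\int_0^\infty\overline{f(x,\xi)}\,f'(x,\xi)\,\frac{\dd\xi}{\xi}.
\end{equation*}
Let $\psi(s)=s^2\mathrm e^{-s/2}/\sqrt6$.
The measure $\psi(s)^2\dd s/s=s^3\mathrm e^{-s}\dd s/6$ is a probability measure.
Its moments of order $-2,-1,1,2$ are $\frac16,\frac13,4,20$, respectively.
Define
\begin{align*}
 \zeta_i(x,\xi)&=\frac{w_i^x}{\|\vec w_i\|}\,\psi(\xi\|\vec w_i\|)\,\mathrm e^{\ii\xi\vartheta_i^x},\\
 \Theta_i(x,\xi)&=\frac{\zeta_i(x,\xi)}{\ii\xi},\qquad Z_i=z_i\zeta_i .
\end{align*}
Then $\|\zeta_i\|=1$ and $\|\Theta_i\|^2=\|\vec w_i\|^2/6$.
For fixed $(x,\xi)$, the numbers $\Theta_i(x,\xi)$ and $Z_i(x,\xi)$ vanish for $i\notin A_x$.
We apply~\eqref{eq:hyp} to their real and imaginary parts, sum over $x$ and integrate over $\xi$.
This yields
\begin{equation}\label{eq:lower}
 V(\matr E^\top\vec\Theta,\vec Z)\ge\sum_ig_i\|Z_i\|^2=\sum_ig_iz_i^2 .
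\end{equation}

Third, we interpolate along a line $e=(i,j)$.
Put $\vec w=\tau\vec w_i+(1-\tau)\vec w_j$, $\lambda=\|\vec w\|$ and $\vec u=\vec w/\lambda$.
All components are nonnegative, so
\begin{equation}\label{eq:lambda}
 \lambda^2\ge K^2\big(\tau^2z_i^2+(1-\tau)^2z_j^2\big)>0 .
\end{equation}
With the real amplitude $h(x,\xi)=u^x\psi(\xi\lambda)$, define
\begin{equation*}
 \zeta(\tau)=h\,\mathrm e^{\ii\xi(\vartheta_j^x+\tau y_e)},\qquad\Theta(\tau)=\frac{\zeta(\tau)}{\ii\xi}.
\end{equation*}
These curves run from $\zeta_j,\Theta_j$ to $\zeta_i,\Theta_i$.
Indeed, the phases match if $e\in\mathcal E_x$, and otherwise the component $x$ vanishes identically.
The curves are continuously differentiable in $\mathcal H$ by dominated convergence, since $\lambda$ stays in a compact subset of $(0,\infty)$.
Up to their common phase factor, which does not affect inner products,
\begin{equation*}
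 \zeta=h,\qquad\dot\zeta=\dot h+\ii\xi y_eh,\qquad N=\dot\Theta-y_e\zeta=\frac{\dot h}{\ii\xi}.
\end{equation*}
As $h$ is real and $\|h\|=1$ for all $\tau$, we get $\langle N,\zeta\rangle=0$ and $\langle N,\dot\zeta\rangle=-y_e\langle\dot h,h\rangle=0$.
So lemma~\ref{lem:wind} applies.

Fourth, we evaluate the error terms.
With $s=\xi\lambda$,
\begin{equation*}
 \dot h=\psi(s)\Big[\dot u^x+\Big(2-\frac s2\Big)\frac{\dot\lambda}{\lambda}u^x\Big].
\end{equation*}
The moments above show that $(2-s/2)^2$ has mean $1$ and that $(2/s-1/2)^2$ has mean $1/4$.
Moreover, $\vec u\perp\dot{\vec u}$ and $\lambda^2\|\dot{\vec u}\|^2+\dot\lambda^2=\|\vec w_i-\vec w_j\|^2$.
Therefore
\begin{align*}
 \|N\|^2&=\tfrac16\lambda^2\|\dot{\vec u}\|^2+\tfrac14\dot\lambda^2\le\tfrac14\|\vec w_i-\vec w_j\|^2,\\
 \|\dot\zeta\|^2&=\|\dot h\|^2+y_e^2\|\xi h\|^2=\frac{\|\vec w_i-\vec w_j\|^2+20y_e^2}{\lambda^2}.
\end{align*}
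We insert these expressions in lemma~\ref{lem:wind}, use~\eqref{eq:lambda}, and sum over the lines.
The bus terms of $V$ are unchanged, because $\|Z_i\|=|z_i|$.
By~\eqref{eq:w}, \eqref{eq:proj} and $W_e\le\QQ_e/\cos^2\delta$,
\begin{align*}
 &V(\matr E^\top\vec\Theta,\vec Z)-V(\vec y,\vec z)\\
 &\quad\le\sum_eW_e\Big[\Big(\frac14+\frac2{K^2}\Big)\|\vec w_i-\vec w_j\|^2+\frac{40}{K^2}y_e^2\Big]\\
 &\quad\le\sum_i\Big[\Big(\frac{K^2}4+2\Big)\kappa_i+\frac{80\,\sigma_i}{K^2\cos^2\delta}\Big]z_i^2
 =\sum_i\varepsilon_iz_i^2 .
\end{align*}
Together with~\eqref{eq:lower}, this proves~\eqref{eq:concl}.

Finally, suppose that the strict inequality holds for all confined perturbations with $\vec z\ne\vec0$.
In each area, minimizing $V-\sum_i\varepsilon_iz_i^2$ over $\vec\vartheta$ leaves a positive definite form in $\vec z$.
Hence~\eqref{eq:hyp} holds with $g_i=\varepsilon_i+\gamma$ for some $\gamma>0$, and~\eqref{eq:concl} gives $\mu\ge\gamma$.
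Necessity follows directly from theorem~\ref{thm:source}.
\end{proof}

The reserve~\eqref{eq:reserve} is itself local.
It does not depend on the size of the grid, on the droop gains, or on a spectral gap of the network.

\subsection{The role of long cycles}

Define two further margins by minimizing $V$ subject to $\|\vec z\|=1$.
For $\mu_{\rm area}$, the minimum is over confined perturbations.
For $\mu_{\rm short}$, it is over $\vec y\in\mathcal Y_{\rm short}$.
Thus $\mu_{\rm short}$ is the margin obtained when $\matr\Upsilon_{\rm cycle}$ is built only from the cycles inside the sets $\mathcal E_x$.

\begin{corollary}\label{cor:bracket}
With $\kappa=\max_i\kappa_i$ and $\sigma=\max_i\sigma_i$,
\begin{equation*}
 \mu_{\rm short}\le\mu\le\mu_{\rm area}\le\mu_{\rm short}+2\kappa+\frac{9\sqrt{\kappa\sigma}}{\cos\delta}.
\end{equation*}
If no $\mathcal E_x$ contains a cycle, then $\mu_{\rm short}=\lambda_{\min}(\matr\Upsilon)$.
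\end{corollary}

\begin{proof}
The first two inequalities compare minima over nested sets.
For the third, apply theorem~\ref{thm:local} with $g_i=\mu_{\rm area}$, take the infimum of the error bound over $\eta$, and use $2\sqrt{20}<9$.
If no $\mathcal E_x$ contains a cycle, $\mathcal Y_{\rm short}$ is the space of all line vectors.
\end{proof}

Ba\v{c}i\'c et al.\ observed in three test cases that a sizable cycle term barely moves the stability boundary, and traced this to the orientation of the limiting eigenvector~\cite{bacic2026}.
Corollary~\ref{cor:bracket} gives a mechanism that needs no information on eigenvectors.
When $\kappa$ is small, all cycles that do not fit into an area, taken together, contribute little to the margin.

\section{Limits of local stability certificates}\label{sec:limits}

\subsection{Certificates of finite radius}

We describe the geography of a family of grids by a \emph{route map} $H$, an infinite connected graph of maximum degree $\Delta<\infty$.
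Its vertices are sites for substations, and its edges are routes for lines.
Fix $\delta$ and an integer $M\ge3$.
A grid satisfying assumptions~\ref{ass} is \emph{built on $H$} if
\begin{enumerate}
\item its buses carry distinct names $(a,l)$, where $a$ is a site and $l\in\{1,\ldots,M\}$,
\item every line joins buses at equal or adjacent sites, and
\item $B_{ij}v_i^\circ v_j^\circ\le1$ on every line.
\end{enumerate}
The last condition is a bound on the line strength, normalized by the choice of base power.

The \emph{view} of radius $r$ from a bus consists of all buses whose sites lie within distance $r$ in $H$, together with all lines attached to them.
It includes their names, parameters, device models and operating data.
A \emph{certificate of radius $r$} lets every bus accept or reject according to an arbitrary function of its name and its view.
We require only that any grid built on $H$ that is accepted by all of its buses be stable.
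This includes every valid deterministic protocol with $r$ rounds of communication along the lines, with no limit on computation or message size.

The \emph{loss} of a certificate is the supremum of $\max\{\mu,0\}$ over the grids built on $H$ that some bus rejects.
Let $L_H(r)$ be the infimum of the loss over all certificates of radius $r$.
It measures the conservatism that is due to locality alone.

For a site $o$, define
\begin{equation*}
 \capa(o,r)\coloneqq\min_f\sum_{\{a,b\}\text{ edge of }H}\big(f(a)-f(b)\big)^2,
\end{equation*}
where $f(o)=1$ and $f$ vanishes at distance $r$ or more from $o$.
Put $\kappa_H(r)=\sup_o\capa(o,r)$.
Keeping only the edges of one geodesic gives the lower bound, and the indicator function of $o$ the upper bound, in
\begin{equation}\label{eq:capbounds}
 1/r\le\capa(o,r)\le\Delta .
\end{equation}
The ratio $\capa(o,r)/\deg(o)$ is the probability that a random walk from $o$ reaches distance $r$ before it returns~\cite{doyle1984,lyons2016}.
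We call $H$ \emph{uniformly recurrent} if $\kappa_H(r)\to0$.

\subsection{Locality is equivalent to recurrence}

\begin{theorem}\label{thm:dichotomy}
There are constants $c,C>0$, depending only on $\Delta$, $M$ and $\delta$, such that for every route map $H$ and every integer $r\ge1$,
\begin{equation*}
 c\,\kappa_H(4r)^{2/3}\le L_H(r)\le C\,\kappa_H(r)^{1/2}.
\end{equation*}
Hence $L_H(r)\to0$ if and only if $H$ is uniformly recurrent.
The upper bound is achieved by the study-area test.
\end{theorem}

\begin{proof}
Constants depend only on $\Delta$, $M$ and $\delta$, and may change from line to line.

\emph{Upper bound.}
Let $A_x$ consist of the buses whose sites lie at distance less than $r$ from the site of $x$.
Each route carries at most $M^2$ lines, and $W_e\le1/\cos\delta$.
Using a function of the site as $\vec\phi$ in~\eqref{eq:kappa} gives $\kappa_x\le M^2\kappa_H(r)/\cos\delta$.
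Also $\sigma_x\le M(\Delta+1)/\cos\delta$.
By corollary~\ref{cor:bracket} and~\eqref{eq:capbounds},
\begin{equation*}
 \mu\le\mu_{\rm area}\le\mu+\varepsilon,\qquad\varepsilon\coloneqq C\kappa_H(r)^{1/2}.
\end{equation*}
Let bus $x$ accept when the minimum of $V$, over perturbations confined to $A_x$ with $\|\vec z\|=1$, exceeds $\varepsilon$.
If all buses accept, then $\mu>0$.
If one rejects, then $\mu\le\varepsilon$.

\emph{Lower bound.}
We construct an unstable grid in which every view also occurs in a grid with a definite positive margin.
Write $t=\tan\delta$ and $W=1/\cos\delta>1$.
Choose an integer $m_0\ge2$, depending only on $\delta$, such that
\begin{equation}\label{eq:m0}
 2W\Big(1+\cos\frac{\pi}{m_0+1}\Big)>4 .
\end{equation}
Fix a site $o$ and put $\varkappa=\capa(o,4r)$ and $m=m_0+\lfloor\varkappa^{-1/3}\rfloor$.
By~\eqref{eq:capbounds},
\begin{equation}\label{eq:m}
 \varkappa^{-1/3}\le m\le C\varkappa^{-1/3},
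\end{equation}
and $m\le r$ once $r\ge r_0(\delta)$.
It suffices to treat $r\ge r_0$.
Smaller radii then follow after decreasing $c$, because $L_H$ is nonincreasing and~\eqref{eq:capbounds} holds.

We first define three grids.
Take two copies of the subgraph of $H$ induced by the sites within distance $4r$ of $o$, with buses $(a,1)$ and $(a,2)$.
Along a geodesic $o=a_0,a_1,\ldots,a_{2m+2}$, build a path with buses $b_l=(a_l,3)$.
Join $b_0$ to $(a_0,1)$ and $b_{2m+2}$ to $(a_{2m+2},2)$.
All susceptances and voltages equal one, and there are no shunts.
The phases are zero in both copies, and bus $b_l$ has the phase $\delta\min\{l,2m+2-l\}$.
All devices are droop controllers, with set points given by the load flow.
The buses in $\mathcal S=\{b_1,\ldots,b_m\}$ have stiffness $\rho$, and all others have stiffness $\Lambda$.
We call this grid $G_{\rm open}$.

The grid $G_{\rm closed}$ has, in addition, a coupler of unit susceptance between $(a,1)$ and $(a,2)$ for every site $a$ at distance exactly $4r$ from $o$.
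The couplers carry no power, so the operating point is unchanged.
The grid $G_{\rm stiff}$ is $G_{\rm open}$ with stiffness $\Lambda$ on $\mathcal S$ as well.

Next we compare the first two grids for vectors $\vec z$ supported on $\mathcal S$, with components $z_1,\ldots,z_m$ and $z_0=z_{m+1}=0$.
In $G_{\rm open}$ all lines attached to $\mathcal S$ are bridges.
The choice $y_e=-t_e(z_i+z_j)$ therefore comes from a phase vector, and the minimum of $V$ over the phases equals
\begin{equation*}
 U(\vec z)=(\rho+4)\|\vec z\|^2-W\sum_{l=1}^{m+1}(z_{l-1}+z_l)^2 .
\end{equation*}
The eigenvalues of this tridiagonal form are
\begin{equation*}
 \nu_l=\rho+4-2W\Big(1+\cos\frac{\pi l}{m+1}\Big),\qquad l=1,\ldots,m .
\end{equation*}
In particular, $\nu_2-\nu_1\ge c/m^2$.
The first unit eigenvector $\vec f_1$ has the components $\sqrt{2/(m+1)}\sin(\pi l/(m+1))$.

In $G_{\rm closed}$ we construct a circulation $\vec I$.
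Send a unit current from $(a_{2m+2},2)$ through the path to $(o,1)$.
Continue in the first copy with the unit electrical current from $o$ to the sites at distance $4r$.
The squares of its entries sum to $1/\varkappa$.
The amounts arriving at these sites are nonnegative and sum to one, and we pass them through the couplers.
Return to $(o,2)$ with the reversed electrical current, and follow the geodesic in the second copy to the starting point.
By~\eqref{eq:capbounds} and~\eqref{eq:m},
\begin{equation*}
 X\coloneqq\sum_e\frac{I_e^2}{\QQ_e}\le C\Big(m+\frac1\varkappa\Big)\le\frac C\varkappa .
\end{equation*}
A circulation is orthogonal to every $\vec y=\matr E^\top\vec\vartheta$, so
\begin{equation*}
 \sum_eI_e\big(y_e+t_e(z_i+z_j)\big)=2t\sum_{l=1}^mz_l .
\end{equation*}
Put $\vec f_0=\vec1/\sqrt m$.
The Cauchy--Schwarz inequality now gives, in $G_{\rm closed}$,
\begin{equation*}
 V(\matr E^\top\vec\vartheta,\vec z)\ge U(\vec z)+\frac{4t^2m}{X}(\vec f_0^\top\vec z)^2 .
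\end{equation*}
By~\eqref{eq:m}, both $\nu_2-\nu_1$ and $4t^2m/X$ are at least $c\varkappa^{2/3}$.
Hence the right-hand side is at least
\begin{equation*}
 \nu_1\|\vec z\|^2+c\varkappa^{2/3}\big[\|\vec z\|^2-(\vec f_1^\top\vec z)^2+(\vec f_0^\top\vec z)^2\big].
\end{equation*}
The components of $\vec f_1$ lie between $0$ and $\sqrt{2/(m+1)}$, and their squares sum to one.
Their sum is thus at least $\sqrt{(m+1)/2}$, and $(\vec f_0^\top\vec f_1)^2\ge1/2$.
The matrix $\vec f_0\vec f_0^\top-\vec f_1\vec f_1^\top$ has the norm $(1-(\vec f_0^\top\vec f_1)^2)^{1/2}$, so the bracket is at least $\|\vec z\|^2/4$.
We conclude that in $G_{\rm closed}$, for all $\vec\vartheta$ and all $\vec z$ supported on $\mathcal S$,
\begin{equation}\label{eq:closed}
 V(\matr E^\top\vec\vartheta,\vec z)\ge(\nu_1+3\gamma)\|\vec z\|^2,\qquad\gamma\coloneqq c\varkappa^{2/3}.
\end{equation}

Now choose $\rho$ such that $\nu_1=-\gamma$.
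By~\eqref{eq:m0} and $\varkappa\le\Delta$, this $\rho$ is positive if $c$ is small enough.
Then $G_{\rm open}$ is unstable for every $\Lambda$.
As $\Lambda\to\infty$, the smallest eigenvalue of $\matr\Upsilon+\matr\Upsilon_{\rm cycle}$ for $G_{\rm closed}$ tends to that of its principal submatrix on $\mathcal S$.
By~\eqref{eq:closed}, this limit is at least $2\gamma$.
The margin of $G_{\rm stiff}$ tends to infinity.
Fix $\Lambda$ such that both margins exceed $\gamma$.

Finally, consider any certificate of radius $r$.
Some bus $x$ must reject $G_{\rm open}$.
If its view contains no bus of $\mathcal S$, then $x$ has the same view in $G_{\rm stiff}$ and rejects that grid.
Otherwise all buses in its view lie within distance $2r+m\le3r$ of $o$.
In that case $x$ sees no coupler in $G_{\rm closed}$ and rejects that grid.
Either way the loss is at least $\gamma$.
Taking the supremum over $o$ completes the proof.
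\end{proof}

Let $H_d$ be the route map on $\mathbb Z^d$ in which distinct sites are adjacent if no coordinate differs by more than one.
Every grid in $\mathbb R^d$ with lines of length and strength at most one, and with at most $M$ buses per unit cube, is built on $H_d$.
Conversely, grids built on $H_d$ have bounded density and line length.

\begin{corollary}\label{cor:dim}
For $r\ge2$, with constants depending only on $d$, $M$ and $\delta$,
\begin{align*}
 c\,r^{-2/3}&\le L_{H_1}(r)\le C\,r^{-1/2},\\
 c\,(\ln r)^{-2/3}&\le L_{H_2}(r)\le C\,(\ln r)^{-1/2},\\
 c&\le L_{H_d}(r)\qquad\text{for }d\ge3 .
\end{align*}
\end{corollary}

\begin{proof}
In the nearest-neighbor lattice $\mathbb Z^d$, the effective resistance from a site to the boundary of a cube of radius $r$ is of order $r$ for $d=1$, of order $\ln r$ for $d=2$, and bounded for $d\ge3$~\cite{lyons2016}.
The additional edges of $H_d$ change it by at most a constant factor.
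Now apply theorem~\ref{thm:dichotomy}.
\end{proof}

In the plane, any prescribed accuracy is thus reached at a radius that does not depend on the size of the grid.
In three dimensions it is not.
There, a bypass that closes arbitrarily far away can still have a small reactance, and so can decide whether a stressed corridor is stable.

\subsection{Certificates that do not recognize cycles}

The study-area test uses the names of the buses to recognize cycles.
Certificates for single buses or lines do not.
We now show that the ability to recognize cycles is needed in order to improve on $\matr\Upsilon$.

A \emph{cover} of a grid $G$ is a grid with a map onto $G$ that preserves all bus and line data and sends the lines at each bus bijectively to the lines at its image.
A deterministic protocol without bus names or knowledge of $n$ runs identically on $G$ and on its covers, however many messages neighbors exchange~\cite{angluin1980}.
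Call a criterion \emph{cycle-blind} if it accepts all covers of every grid that it accepts.

An example is the line certificate of~\cite{bacic2026}.
It guarantees stability if there are weights $c_{ij}>0$ with $\sum_jc_{ij}=1$ such that every line $e=(i,j)$ satisfies
\begin{equation}\label{eq:line}
 \frac1{W_e}>\frac1{R_ic_{ij}}+\frac1{R_jc_{ji}}.
\end{equation}

\begin{theorem}\label{thm:cover}
For every grid satisfying assumptions~\ref{ass}, the infimum of the margin over its covers equals $\lambda_{\min}(\matr\Upsilon)$.
Hence a cycle-blind criterion that accepts only stable grids accepts only grids with $\matr\Upsilon\succeq0$.
Conversely, if $\matr\Upsilon\succ0$, then~\eqref{eq:line} holds for suitable weights.
\end{theorem}

\begin{proof}
The matrix $\matr\Upsilon$ is irreducible and has nonpositive off-diagonal entries.
By the Perron--Frobenius theorem, its smallest eigenvalue has a positive eigenvector $\vec h$, and no other eigenvalue has one.
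The lift of $\vec h$ to a cover is again a positive eigenvector, with the same eigenvalue.
So every cover has the same $\lambda_{\min}(\matr\Upsilon)$, and its margin is at least this number.

For the reverse inequality, take $\vec z\ne\vec0$ and an integer line vector $\vec y$.
Form the network with buses $(i,l)$, $l\in\mathbb Z/m\mathbb Z$, in which each line $e=(i,j)$ gives rise to the lines from $(i,l+y_e)$ to $(j,l)$.
Its connected components are covers.
At bus $(i,l)$ put
\begin{equation*}
 \Theta=\frac{m}{2\pi\ii}\,\mathrm e^{2\pi\ii l/m},\qquad Z=z_i\,\mathrm e^{2\pi\ii l/m}.
\end{equation*}
The difference of $\Theta$ along a lifted line is $\mathrm e^{2\pi\ii l/m}(y_e+O(1/m))$.
As $m\to\infty$, the quotient $V(\matr E^\top\vec\Theta,\vec Z)/\|\vec Z\|^2$ therefore tends to $V(\vec y,\vec z)/\|\vec z\|^2$.
Splitting into components, and into real and imaginary parts, shows that the first quotient is at least the infimum of the margins of the covers.
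Hence so is the second.
By homogeneity this extends to rational $\vec y$, and by continuity to real $\vec y$.
Minimizing over $\vec y$ and $\vec z$ gives $\lambda_{\min}(\matr\Upsilon)$.

If $\matr\Upsilon\succ0$, then $R_ih_i>\sum_jW_{ij}(h_i+h_j)$, where $W_{ij}$ is the weight of the line between $i$ and $j$.
Choose $c_{ij}$ proportional to $W_{ij}(h_i+h_j)$.
Then $1/(R_ic_{ij})<h_i/(W_{ij}(h_i+h_j))$.
Adding the same inequality with $i$ and $j$ exchanged gives~\eqref{eq:line}.
\end{proof}

The part of the margin that is due to $\matr\Upsilon_{\rm cycle}$ is thus exactly the part that cycle-blind criteria cannot certify.

\section{Applications and Examples}\label{sec:examples}

\subsection{Area-wise allocation of voltage support}

The slow rates of corollary~\ref{cor:dim} arise because a single unfavorable corridor determines the margin of the whole grid.
If we measure conservatism by the total voltage support that must be installed, the rates become algebraic in every dimension.

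Fix the network and the operating point, and let $\pi_i\in(0,1]$ be the price of stiffness at bus $i$.
The centralized optimum is
\begin{equation*}
 J_{\rm opt}\coloneqq\min\Big\{\sum_i\pi_i\rho_i:\vec\rho\ge0,\ \mu\ge0\Big\}.
\end{equation*}
We use closed constraints for convenience.
Adding any positive amount to all $\rho_i$ turns a feasible point into a stable grid.

Partition the buses into disjoint areas, and let $\mathcal T$ be the set of tie lines between different areas.
Each area $A$ uses only its own data and those of its tie lines to form
\begin{align*}
 V_A(\vec\vartheta,\vec z)={}&\sum_{i\in A}\Big(R_i-2\!\!\sum_{e\in\mathcal T,\,e\ni i}\!\!W_e\Big)z_i^2\\
 &+\sum_{e=(i,j)\text{ in }A}V_e(\vartheta_i-\vartheta_j,z_i,z_j).
\end{align*}
It then minimizes $\sum_{i\in A}\pi_i\rho_i$ subject to $\rho_i\ge0$ and positive semidefiniteness of $V_A$.
Let $J_A$ be the minimum.
For areas consisting of single buses, this is the rule of~\cite{niehues}, in the form given in~\cite{bacic2026}.

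\begin{theorem}\label{thm:design}
Under assumptions~\ref{ass}, let $T=\sum_{e\in\mathcal T}W_e$ and $\Sigma=\sum_e\QQ_et_e^2$.
For every partition, the stiffnesses chosen by the areas give $\mu\ge0$, and
\begin{equation*}
 0\le\sum_AJ_A-J_{\rm opt}\le4T+\frac{12\sqrt{T\Sigma}}{\cos\delta}.
\end{equation*}
\end{theorem}

\begin{proof}
On a tie line, $V_e\ge-2W_e(z_i^2+z_j^2)$.
Hence $V\ge\sum_AV_A$, which proves $\mu\ge0$ and the first inequality.

For the second, write $\min_{\vec\vartheta}V_A=\vec z^\top(\matr U_A+\operatorname{diag}\vec\rho)\vec z$, where $\matr U_A$ does not depend on $\vec\rho$.
The program of area $A$ is strictly feasible.
By semidefinite duality, there is $\matr X_A\succeq0$ with diagonal entries at most $\pi_i$ and $\operatorname{tr}(\matr U_A\matr X_A)=-J_A$.
Let $\vec z$ be a centered Gaussian vector with covariance $\bigoplus_A\matr X_A$.
Let $\vec\vartheta$ be a linear function of $\vec z$ that minimizes each $V_A$, and put $\vec y=\matr E^\top\vec\vartheta$.
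From now on, evaluate all forms at a centralized optimum $\vec\rho$.
Then
\begin{equation}\label{eq:dual}
 \mathbb E\sum_AV_A(\vec\vartheta,\vec z)\le J_{\rm opt}-\sum_AJ_A .
\end{equation}

Choose $K>0$ and uniform random angles $\omega_A$, independent of each other and of $\vec z$.
For $i\in A$ set
\begin{equation*}
 \zeta_i=\mathrm e^{\ii(\vartheta_i/K+\omega_A)},\qquad\Theta_i=-\ii K\zeta_i,\qquad Z_i=z_i\zeta_i .
\end{equation*}
We compare $V(\matr E^\top\vec\Theta,\vec Z)$, which is nonnegative, with $\sum_AV_A(\vec\vartheta,\vec z)$.
The terms $R_iz_i^2$ agree.

On a line inside an area, interpolate $\vartheta$ linearly.
Lemma~\ref{lem:wind} applies with $N=0$ and $\|\dot\zeta\|=|y_e|/K$.
It bounds the increase of $V_e$ by $\frac23W_e(z_i^2+z_j^2)y_e^2/K^2$.
The variables are jointly Gaussian and $\mathbb Ez_i^2\le1$, so $\mathbb E[z_i^2y_e^2]\le3\,\mathbb Ey_e^2$.
Applying~\eqref{eq:proj} within each area gives $\sum_{e\notin\mathcal T}\QQ_e\mathbb Ey_e^2\le4\Sigma$.
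The expected increase on these lines is therefore at most $16\Sigma/(K^2\cos^2\delta)$.

On a tie line, averaging over the angles removes all products between the two ends, and
\begin{equation*}
 \mathbb EV_e=2\QQ_eK^2+(\QQ_et_e^2-W_e)\,\mathbb E(z_i^2+z_j^2)\le2W_eK^2 .
\end{equation*}
The same line contributes at least $-4W_e$ to the left-hand side of~\eqref{eq:dual}.
Altogether,
\begin{equation*}
 0\le J_{\rm opt}-\sum_AJ_A+(4+2K^2)T+\frac{16\Sigma}{K^2\cos^2\delta}.
\end{equation*}
Taking the infimum over $K$ and using $2\sqrt{32}<12$ proves the claim.
\end{proof}

\begin{corollary}\label{cor:design}
Suppose that $B_{ij}v_i^\circ v_j^\circ\le1$ on every line.
\begin{enumerate}
\item If the network is planar with maximum degree $\Delta$, then for every $n_0\ge1$ some partition into areas of at most $n_0$ buses has an excess cost per bus of at most $C(\Delta,\delta)\,n_0^{-1/4}$.
\item If the grid is built on $H_d$, for any $d$, then for every integer $r\ge1$ some partition into cubes of side $r$ has an excess cost per bus of at most $C(d,M,\delta)\,r^{-1/2}$.
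\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\Sigma\le Cn$.
From a planar graph one can remove $O(n/\sqrt{n_0})$ vertices so that no component has more than $n_0$ vertices~\cite{lipton1980}.
Taking the components and the individual removed buses as areas gives $T\le Cn/\sqrt{n_0}$.
On $H_d$, a randomly shifted tiling by cubes cuts each line with probability at most $d/r$, so some shift gives $T\le Cn/r$.
Now apply theorem~\ref{thm:design}.
\end{proof}

\subsection{A ring with a circulating flow}

Consider a ring of $n$ identical buses with unit voltages and susceptances.
Let every line carry the angle $\delta$, where $n\delta$ is a multiple of $2\pi$.
The Fourier modes diagonalize $\matr\Upsilon$, with eigenvalues $R-2W(1+\cos(2\pi l/n))$, and
\begin{equation*}
 \matr\Upsilon_{\rm cycle}=4\QQ t^2\,\vec1\vec1^\top/n .
\end{equation*}
The norm of the cycle term does not decrease with $n$.
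Its leading eigenvector is exactly the limiting mode of $\matr\Upsilon$, so first-order perturbation theory predicts the largest possible effect.
Nevertheless,
\begin{equation*}
 \mu-\lambda_{\min}(\matr\Upsilon)=\min\Big\{4\QQ t^2,\ 2W\Big(1-\cos\frac{2\pi}n\Big)\Big\}
\end{equation*}
tends to zero.
The mode evades the cycle constraint by winding once around the ring, which is the mechanism of lemma~\ref{lem:wind}.

Corollary~\ref{cor:bracket} extends this conclusion to rings without any symmetry.
If the line strengths are bounded, arcs of about $n/2$ buses give $\kappa=O(1/n)$.
Hence $\mu-\lambda_{\min}(\matr\Upsilon)=O(n^{-1/2})$ for arbitrary droop gains and all operating points with line angles at most $\delta$.

\section{Conclusion}

For lossless grids with loop-shifted passive inverters and line angles bounded away from $90^\circ$, we have determined when small-signal stability can be certified locally with vanishing conservatism.
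With bounded bus density and line strength, this is possible exactly on uniformly recurrent route maps, which include the plane.
Whenever it is possible, the test of a study area against infinite buses achieves it.
Criteria that cannot distinguish a grid from its covers stop at the cycle-free condition.

The results are asymptotic worst-case statements.
The constants are not optimized, and at small radii the reserve can exceed the conservatism of existing bus certificates.
In the plane no certificate can avoid logarithmic convergence of the margin, whereas the cost of area-wise design converges algebraically.
We have not closed the gap between the exponents $1/2$ and $2/3$ in theorem~\ref{thm:dichotomy}.
The proofs rely on a symmetric stability matrix and do not cover general line losses or line dynamics.

\end{document}
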